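# Temporal Verification of Recursively Typed Programs via Higher-Order Fixpoint Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal verification of simply typed higher-order programs with integers reduces to validity in the higher-order fixpoint logic HFL$_{\mathbf Z}$. Kobayashi, Tsukada and Watanabe proved this for linear-time ω-regular properties, and it was later extended to branching time. We remove the restriction to simple types. We consider programs in continuation-passing form whose types are given by any finite system of recursive equations, and properties given by alternating parity automata. We obtain a sound and complete, syntax-directed, polynomial-time reduction to validity in a conservative extension of HFL$_{\mathbf Z}$ with recursive types. The reduction inserts recursive η-expansions at types that occur negatively in themselves. We also show that this step can be omitted for all programs over a system of type equations exactly when the system has no such type.

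## 1 Introduction

A functional program can loop in two ways: by calling a recursively defined function, or by exploiting a recursive type. Fixpoint logic gives an exact account of the first. Given a simply typed program $P$ with integers and a nondeterministic parity word automaton $\mathcal A$, Kobayashi, Tsukada and Watanabe [11, Theorems 4–6] construct in polynomial time an HFL$_{\mathbf Z}$ formula that is valid if and only if $\mathbf{InfTraces}(P)\cap\mathcal L(\mathcal A)=\emptyset$. Watanabe et al. [24] extended this to branching time, again for simple types.

This paper treats the second way. Recursive types arise from objects, coroutines, stored functions and untyped code. To see the difficulty, let $c$ be an integer constant and consider

$$
\begin{aligned}
w\;x\;k&=\mathbf{if}\ k>0\ \mathbf{then}\ (\mathbf{event}\ \mathtt a;\ x\;x\;(k+c))\ \mathbf{else}\ (\mathbf{event}\ \mathtt b;\ x\;x\;5),\\
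\mathbf{main}&=w\;w\;5,
\end{aligned}
$$

where $w$ has the type $T=T\to\mathtt{int}\to\star$. The trace is $(\mathtt a^5\mathtt b)^\omega$ for $c=-1$ and $\mathtt a^\omega$ for $c=1$. We would like a formula saying that $\mathtt b$ occurs infinitely often. The existing reductions express such a property by binding copies of recursive functions with $\mu$ or $\nu$, but this program has no recursive function.

Simple types enter the proof in [11] at three places.

1. The semantic domains are defined by induction on types. With all monotone functions, the equation $D\cong[D\to 2]$ has no solution [5].
2. The witnesses in the completeness proof are defined by induction on the order of types.
3. Every infinite run must contain an infinite sequence of recursive calls. The program above violates this.

We address the first two by solving the domain equations with non-well-founded data, in a way that leaves the domains of simple types unchanged. For the third, we wrap certain arguments in a recursively defined identity function, called a *guard*. We prove that every infinite run of a guarded program contains an infinite call sequence. Ordinary least and greatest fixpoints then suffice to express the temporal property.

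The result, Theorem 1, extends the reductions of [11, 24] to recursive types. The formula follows the syntax of the program and does not encode functions as integers. The target logic is HFL$_{\mathbf Z}$ extended with recursive types, and for a simply typed program the output is an ordinary HFL$_{\mathbf Z}$ formula. To our knowledge, earlier compositional methods for recursive types were either confined to safety properties [8, 21] or proved only sound [17].

Section 2 defines the logic, and Section 3 applies it to the example. Section 4 fixes the programming language. Section 5 gives the reduction and determines when guards are needed. Section 6 discusses related work, and Section 7 concludes. The longer proofs are in the appendices.

## 2 HFL with Recursive Types

We extend HFL$_{\mathbf Z}$ [11], the version of HFL [22] with integers. Modal operators are omitted because the reduction does not use them.

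### 2.1 Syntax

A *signature* is a finite set of type names, each with one equation $\tau=\sigma\to\tau'$. Here $\sigma$ is $\mathtt{int}$, $\bullet$ or a name, and $\tau'$ is $\bullet$ or a name. We require that repeatedly passing to the result $\tau'$ leads to $\bullet$. Thus every type other than $\mathtt{int}$ has the form $\sigma_1\to\cdots\to\sigma_k\to\bullet$, and recursion through the $\sigma_i$ is unrestricted. Types are compared by name. We silently add names for arrow types built from existing types.

The *argument graph* has an edge from $\sigma_1\to\cdots\to\sigma_k\to\bullet$ to each $\sigma_i\ne\mathtt{int}$. A type is *simple* if no cycle is reachable from it. It is *negative* if it lies on a closed walk of odd length.

Formulas are given by

$$\varphi::=\mathbf{true}\mid\mathbf{false}\mid p(\tilde e)\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid X\mid\lambda X.\varphi\mid\varphi\,\varphi\mid\varphi\,e\mid\mu X.\varphi\mid\nu X.\varphi .$$

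Here $e$ ranges over integer expressions, whose operations include $\max$, and $p$ ranges over integer predicates, which include equality and are closed under negation. The typing rules are the usual ones, with a name standing for the right-hand side of its equation.

### 2.2 Semantics

Call a set *small* if its cardinality is at most $\beth_\omega$. A small union of small sets is small. Write $\mathcal P_s$ for the set of small subsets. The sets $W_\tau$ of *points* are the final solution of

$$W_\bullet=\{*\},\qquad W_{\mathtt{int}\to\tau}=\mathbf Z\times W_\tau,\qquad W_{\sigma\to\tau}=\mathcal P_s(W_\sigma)\times W_\tau .$$

This final coalgebra exists because the functor is accessible [3]. Concretely, points are possibly infinite trees with small branching, taken up to bisimilarity.

We write a point of $\sigma_1\to\cdots\to\sigma_k\to\bullet$ as $(a_1,\dots,a_k)$, where each $a_i$ is an integer or a small set of points. Finality gives the principle of *corecursion*: every well-typed system of equations $\theta_j=(a_{j,1},\dots,a_{j,k_j})$, whose components are integers or small sets of unknowns, has a unique solution.

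Let $\le$ be the greatest family of relations on the $W_\tau$ such that $(a,\theta)\le(a',\theta')$ implies $\theta\le\theta'$ and also:

- $a=a'$, if these are integers;
- every element of $a'$ is $\le$ some element of $a$, if these are sets.

Let $\mathcal D_\tau$ be the complete lattice of downward closed subsets of $W_\tau$. Then $\mathcal D_\bullet$ has two elements, false and true. We write ${\downarrow}A$ for the downward closure of $A$, and put ${\downarrow}z=z$ for an integer $z$. Application is defined by

$$G\,X=\{\theta\mid (A,\theta)\in G\text{ for some }A\subseteq X\},\qquad G\,z=\{\theta\mid(z,\theta)\in G\}.$$

A monotone function $g$ is *bounded* if every $\theta\in g(X)$ belongs to $g({\downarrow}A)$ for some small $A\subseteq X$.

**Proposition 1.**

1. Application is an order isomorphism from $\mathcal D_{\sigma\to\tau}$ to the bounded monotone functions $\mathcal D_\sigma\to\mathcal D_\tau$, and from $\mathcal D_{\mathtt{int}\to\tau}$ to all functions $\mathbf Z\to\mathcal D_\tau$. Joins are pointwise.
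2. The usual clauses, with $\mu$ and $\nu$ read as least and greatest fixpoints, assign a denotation to every formula.
3. For simple types the domains are those of [11]. Hence a formula that uses only simple types keeps its HFL$_{\mathbf Z}$ meaning.
4. $(a_1,\dots,a_k)\in G$ if and only if $G\,({\downarrow}a_1)\cdots({\downarrow}a_k)$ is true.

The proof is in Appendix A.1. In particular, β- and η-conversion, fixpoint unfolding, induction and coinduction remain sound. A closed formula of type $\bullet$ is *valid* if it denotes true.

### 2.3 HES

As in [11], we write formulas as hierarchical equation systems (HES), with outer fixpoints first. Fix a set $\{0,\dots,d\}$ of *priorities*. An infinite sequence of priorities satisfies the *parity condition* if the largest priority occurring infinitely often is even.

Let $\mathrm{fix}_m$ be $\nu$ for even $m$ and $\mu$ for odd $m$. For a complete lattice $L$ and a monotone map $B:L^{d+1}\to L$, put

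$$N(B)=\mathrm{fix}_dX_d.\cdots\mathrm{fix}_0X_0.\,B(X_0,\dots,X_d).$$

This is the value of $X_d$ in the HES

$$X_d=_{\mathrm{fix}_d}X_{d-1};\ \cdots;\ X_1=_\mu X_0;\ X_0=_\nu B(X_0,\dots,X_d).$$

When $L$ is a finite product, the Bekić property lets us write each equation as a block of equations for the components.

## 3 Warming Up

Translating the program of Section 1 directly gives $W\,W\,5$, where

$$W=\lambda x.\lambda k.\,(k>0\Rightarrow x\,x\,(k+c))\wedge(k\le0\Rightarrow x\,x\,5).$$

By corecursion there are points $\theta_k=(A,k)$ with $A=\{\theta_k\mid k\in\mathbf Z\}$. By Proposition 1(4), $({\downarrow}A)\,({\downarrow}A)\,k$ is true for all $k$, and hence so is $W\,({\downarrow}A)\,k$. It follows that $A\subseteq W$, so $W\,W\,5$ is valid for every $c$. The semantics accepts the loop whatever events it raises.

To expose the loop, we add an identity function $\eta$ on $T$:

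$$\eta\;x\;y\;k=x\;(\eta\;y)\;k .$$

We replace $x\,x$ by $x\,(\eta\,x)$ and $w\,w$ by $w\,(\eta\,w)$. The trace does not change. However, each call of $\eta$ now wraps its argument in a new $\eta$, which is called in a later round. This gives an infinite sequence of recursive calls.

Give $\mathtt a$ priority 1 and $\mathtt b$ priority 2. We make three copies of $\eta$, and call $\eta_m$ when $m$ is the largest priority seen since the calling function was entered. To track this number, each non-integer argument is told the largest priority seen since it was passed. The equations for $\eta$ become

$$\eta_2=_\nu\eta_1;\qquad\eta_1=_\mu\eta_0;\qquad\eta_0\;x\;y\;k=_\nu x\;0\;\bigl(\lambda z.\,\eta_z\,(\lambda z'.\,y\,(\max(z,z')))\bigr)\;k,$$

where $\eta_z$ abbreviates a case distinction on $z$. With $w$ and $\mathbf{main}$ translated in the same way, Theorems 2 and 3 below show that the formula is valid for $c=-1$ and invalid for $c=1$.

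## 4 Target Language

### 4.1 Syntax and Typing

The language is the call-by-name language of [11]. Its types are now given by a signature as in Section 2.1, with $\star$ in place of $\bullet$. Terms are

$$t::=(\,)\mid x\mid f\mid t\,t\mid t\,e\mid\mathbf{event}\ a;t\mid t\,\Box\,t\mid\mathbf{if}\ p(\tilde e)\ \mathbf{then}\ t\ \mathbf{else}\ t .$$

Events $a$ come from a finite set, and $\Box$ is nondeterministic choice. The term $(\,)$, the last three forms and their immediate subterms $t$ have type $\star$. A *program* consists of a signature and finitely many explicitly typed definitions $f\,\tilde x=t_f$ with $t_f:\star$, including one for $\mathbf{main}:\star$.

As in [11], requiring every function to return $\star$ amounts to continuation-passing form. Some examples of recursive types are:

- integer lists, $L=\star\to(\mathtt{int}\to L\to\star)\to\star$;
- coroutines exchanging integers, $T=T\to\mathtt{int}\to\star$;
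- values of the untyped λ-calculus after CPS transformation, $U=U\to(U\to\star)\to\star$.

The types $T$ and $U$ are negative, and $L$ is not.

### 4.2 Operational Semantics and Properties

A closed term $f\,\tilde u:\star$ reduces to $[\tilde u/\tilde x]t_f$. A conditional reduces to the selected branch, $t_1\Box t_2$ reduces to either $t_i$, and $\mathbf{event}\ a;t$ raises $a$ and reduces to $t$. We write $\mathbf{InfTraces}(P)$ for the set of infinite event sequences obtained from $\mathbf{main}$.

Regard $(\,)$, the events and $\Box$ as constructors of arity 0, 1 and 2, respectively. An *alternating parity automaton* $\mathcal B$ has finitely many states and an initial state $q_I$. For each state $q$ and constructor $\ell$, it has a positive Boolean formula $\delta(q,\ell)$ over atoms $(i,q',m)$. Here $i$ is an argument position of $\ell$, $q'$ is a state and $m$ is a priority.

The acceptance game starts at $(\mathbf{main},q_I)$. Function calls and conditionals are reduced by moves of priority 0. At $(\ell(t_1,\dots,t_k),q)$, Proponent resolves the disjunctions of $\delta(q,\ell)$ and Opponent resolves the conjunctions. An atom $(i,q',m)$ leads to $(t_i,q')$ with priority $m$. Proponent wins the plays that reach $\mathbf{true}$ and the infinite plays that satisfy the parity condition. We say that $\mathcal B$ *accepts* $P$ if Proponent has a winning strategy. Silent divergence is thus accepted; it can be made observable by adding a dummy event to every function body.

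Linear-time verification is a special case. Let $\mathcal A$ be a nondeterministic parity word automaton with transition function $\Delta$ and priority function $\Omega$. Define $\mathcal B_{\mathcal A}$ by

$$\delta(q,a)=\bigwedge_{q'\in\Delta(q,a)}(1,q',\Omega(q')+1),\qquad\delta(q,\Box)=(1,q,0)\wedge(2,q,0),\qquad\delta(q,(\,))=\mathbf{true}.$$

Opponent wins exactly by producing an infinite trace together with an accepting run of $\mathcal A$. So $\mathcal B_{\mathcal A}$ accepts $P$ if and only if $\mathbf{InfTraces}(P)\cap\mathcal L(\mathcal A)=\emptyset$.

## 5 Temporal Properties

**Theorem 1.** Given a program $P$ with recursive types as in Section 4.1 and an alternating parity automaton $\mathcal B$, one can construct in polynomial time a formula $\Phi$ of the logic of Section 2 such that

$$\mathcal B\text{ accepts }P\iff\Phi\text{ is valid}.$$

In particular, this applies to the problem $\mathbf{InfTraces}(P)\cap\mathcal L(\mathcal A)=\emptyset$ for a nondeterministic parity word automaton $\mathcal A$. If $P$ is simply typed, then $\Phi$ is an ordinary HFL$_{\mathbf Z}$ formula.

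We first merge the automaton into the program. We then translate the result and determine what the translation expresses. Finally we add guards.

### 5.1 From Automata to Game Programs

A *game program* is like a program, except that $(\,)$, events and $\Box$ are replaced by $\mathbf{true}$, $\mathbf{false}$, $t\wedge t$, $t\vee t$ and $\langle m\rangle t$, all of type $\star$. Proponent resolves $\vee$ and Opponent resolves $\wedge$. The step from $\langle m\rangle t$ to $t$ has priority $m$, and all other steps have priority 0. Plays start at $\mathbf{main}$ and are won as in Section 4.2.

To define the game program $P\times\mathcal B$, number the states and replace $\star$ by $\mathtt{int}\to\star$ in the signature. Let $t^\circ$ be $t$ with each constructor $\ell$ replaced by a fresh function $c_\ell$, and each conditional on $p$ by a fresh function $c_p$. The definitions are

$$f\,\tilde x\,q=t_f^\circ\,q,\qquad c_p\,\tilde z\,x_1\,x_2\,q=\mathbf{if}\ p(\tilde z)\ \mathbf{then}\ x_1\,q\ \mathbf{else}\ x_2\,q,\qquad c_\ell\,\tilde x\,q=\hat\delta_\ell .$$

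Here $\hat\delta_\ell$ selects $\delta(q,\ell)$ by conditionals on $q$, with each atom $(i,q',m)$ replaced by $\langle m\rangle(x_i\,q')$. The new main function applies the old one to $q_I$.

The term $t^\circ q$ plays the role of the position $(t,q)$, up to finitely many deterministic steps of priority 0 per move. Hence $\mathcal B$ accepts $P$ if and only if Proponent wins $P\times\mathcal B$. The construction adds no cycle to the argument graph.

### 5.2 Call-Sequence Analysis

Let $G$ be a game program. We translate its signature equation by equation:

$$\star^\dagger=\bullet,\qquad(\mathtt{int}\to\kappa)^\dagger=\mathtt{int}\to\kappa^\dagger,\qquad(\kappa'\to\kappa)^\dagger=(\mathtt{int}\to\kappa'^\dagger)\to\kappa^\dagger .$$

The translation $t^e$ of a term has an integer expression $e$ as a parameter. It stands for the largest priority seen since the current function body was entered.

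$$
\begin{gathered}
x^e=x\,e,\qquad f^e=\lambda\tilde y.\textstyle\bigvee_{m\le d}(e=m\wedge f_m\,\tilde y),\qquad(\langle m\rangle t)^e=t^{\max(e,m)},\\
(t\,e')^e=t^e\,e',\qquad(t\,u)^e=t^e\,(\lambda z.\,u^{\max(e,z)}),\\
(\mathbf{if}\ p(\tilde e')\ \mathbf{then}\ t\ \mathbf{else}\ u)^e=(p(\tilde e')\wedge t^e)\vee(\neg p(\tilde e')\wedge u^e).
\end{gathered}
$$

The variables $\tilde y$ and $z$ are fresh, and the translation commutes with $\mathbf{true}$, $\mathbf{false}$, $\wedge$ and $\vee$. This use of priority-indexed arguments follows [9, 10].

The HES $\Phi_G$ has main formula $\mathbf{main}_d$ and one block for each of $m=d,\dots,0$. For every function $f$, it contains

$$f_m=_{\mathrm{fix}_m}f_{m-1}\quad(m\ge1),\qquad f_0=_\nu\lambda\tilde x.\,t_f^{\,0}.$$

To describe what $\Phi_G$ expresses, we run $G$ on a Krivine machine, as in [16]. A *node* is a finite run of the machine. Each node $n$ has a state $(t,\alpha,s)$, where $s$ is a stack of integers and closures.

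A node is a *call* if $t$ is a function symbol. A call $\alpha$ binds each parameter $x$ of its function to the corresponding stack element, written $\alpha(x)$. In a state $(t,\alpha,s)$, the *environment* $\alpha$ is the earlier call in whose body $t$ occurs. The root has state $(\mathbf{main},-,\epsilon)$. The steps from a node $n$ are

$$
\begin{aligned}
(t\,u,\alpha,s)&\to(t,\alpha,\langle u,\alpha,n\rangle\cdot s), &(t\,e,\alpha,s)&\to(t,\alpha,[\![e]\!]_\alpha\cdot s),\\
(x,\alpha,s)&\to(u,\alpha',s)\ \text{ if }\alpha(x)=\langle u,\alpha',n'\rangle, &(f,\alpha,s)&\to(t_f,n,\epsilon).
\end{aligned}
$$

The constructs $\wedge$, $\vee$, $\langle m\rangle$ and the conditional step to the appropriate subterm, keeping $\alpha$. By typing, their stack is empty.

The node reached by the rule for $x$ is an *entry* of the closure $\alpha(x)$. A call with state $(f,\alpha,s)$ is a *child* of $\alpha$. A *call sequence* is a sequence of calls, each a child of the previous one.

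Expanding all closures turns a state into a closed term. Pushes and lookups leave this term unchanged, and the other steps are reductions. Only finitely many pushes and lookups occur in a row, since a push shrinks $t$ and a lookup moves to an earlier environment. The machine therefore plays the same game as the reduction semantics.

The *call-sequence game* of $G$ is the game of $G$ with one change: Proponent also wins every infinite run that contains no infinite call sequence.

**Theorem 2.** For every game program $G$, the formula $\Phi_G$ is valid if and only if Proponent wins the call-sequence game of $G$.

The proof is in Appendix B.1.

### 5.3 From Temporal Verification to Call-Sequence Analysis

For an argument $u$, let $[u]$ be $\eta_\kappa\,u$ if $u$ has a negative type $\kappa$, and $u$ otherwise. The *guarded* program $G^g$ is obtained by transforming every body of $G$ according to $(t\,u)^g=t^g\,[u^g]$, homomorphically on the other constructs. For each negative type $\kappa$, with $k$ arguments, we then add a function $\eta_\kappa:\kappa\to\kappa$ defined by

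$$\eta_\kappa\;x\;y_1\cdots y_k=x\,[y_1]\cdots[y_k].$$

**Theorem 3.** The games of $G$ and $G^g$ have the same winner, and every infinite run of $G^g$ contains an infinite call sequence.

The proof is in Appendix B.2.

*Proof of Theorem 1.* Let $G=P\times\mathcal B$ and $\Phi=\Phi_{G^g}$. By Section 5.1 and Theorem 3, $\mathcal B$ accepts $P$ if and only if Proponent wins $G^g$. By Theorem 3 again, this game coincides with its call-sequence game. Theorem 2 now gives the equivalence.

Negative types can be found by graph reachability. None of the three transformations duplicates a subterm of its input, each priority expression has size at most linear in the program, and each function gives $d+1$ equations. We may assume that $d$ is linear in the size of $\mathcal B$. So the construction takes polynomial time. If $P$ is simply typed, then so is $\Phi$, and Proposition 1(3) applies. ∎

### 5.4 When Guards Are Needed

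A program is *over* a signature $\Sigma$ if its signature is obtained from $\Sigma$ by successively adding names for arrows between existing types.

**Theorem 4.** For a signature $\Sigma$, the following are equivalent.

1. $\Sigma$ has no negative type.
2. For every program $P$ over $\Sigma$ and every $\mathcal B$, the unguarded formula $\Phi_{P\times\mathcal B}$ is valid if and only if $\mathcal B$ accepts $P$.

The proof is in Appendix B.3. In particular, data types such as lists need no guards.

## 6 Related Work

The closest results are the reductions of Kobayashi, Tsukada and Watanabe [11] and of Watanabe et al. [24], both for simple types. Call sequences, and the idea of reading a completeness witness off the runs of a program, come from [10, 11]. The treatment of priorities goes back to Kobayashi and Ong [10] and to Kobayashi, Lozes and Bruse [9]; see also [6]. Later work has automated validity checking [25], lowered the order for reachability [1], and introduced probabilistic and coalgebraic versions of HFL [13, 19]. These logics are all simply typed.

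For untyped recursion schemes, Tsukada and Kobayashi [21] characterize safety properties by infinite intersection types. The points of Section 2.2 are essentially such types. Kobayashi and Igarashi [8] give a sound procedure for safety properties of recursively typed schemes. Sekiyama and Unno [17] give an effect system for recursively typed programs and prove it sound for linear-time safety and liveness. Theorem 1 is complete as well as sound, and covers all parity conditions and branching time.

One can also encode closures as integers and describe an interpreter in first-order fixpoint arithmetic. Tsukada [20] studies the relation between verification and such logics from the viewpoint of computability. Theorem 1 makes no new computability claim. Its purpose, like that of [11], is a characterization that preserves the structure of the program.

Several ingredients are classical. Park [14] showed that self-application need not yield least fixpoints in a model of the λ-calculus. Guards are infinite η-expansions, as in Wadsworth's work [23] and in minimal invariance [15]. The proof of Theorem 3 adapts Tait's reducibility method [18] to a single run, and was suggested by Coquand's analysis of infinite debates [4]. Theorem 4 is a temporal counterpart of Mendler's positivity criterion for normalization [12].

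## 7 Conclusion

The reduction from temporal verification to higher-order fixpoint logic does not depend on simple types. It remains sound and complete once the logic has non-well-founded recursive types and arguments of negative type are guarded. Validity in the extended logic is undecidable, as it already is for HFL$_{\mathbf Z}$. We leave open how to automate it in useful cases; searching for regular points, in the manner of [8], is a natural first step.

# Appendix

## A Proofs for Section 2

### A.1 Proof of Proposition 1

The condition defining $\le$ is monotone in $\le$. So the greatest such family exists, and for it the defining implication is an equivalence. The identity and the composite ${\le}\circ{\le}$ also satisfy the condition, so $\le$ is a preorder.

**(1)** The case of $\mathtt{int}$ is immediate. For $G\in\mathcal D_{\sigma\to\tau}$, the set $G\,X$ is downward closed, and $X\mapsto G\,X$ is monotone and bounded. For a bounded monotone $g$, put

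$$\Lambda g=\{(A,\theta)\mid\theta\in g({\downarrow}A)\}.$$

This set is downward closed, because $(A,\theta)\le(A',\theta')$ means $\theta\le\theta'$ and ${\downarrow}A'\subseteq{\downarrow}A$. Boundedness gives $(\Lambda g)\,X=g(X)$.

Conversely, $\theta\in G\,({\downarrow}A)$ means that $(A',\theta)\in G$ for some $A'\subseteq{\downarrow}A$. In that case $(A,\theta)\le(A',\theta)$. Therefore

$$\theta\in G\,({\downarrow}A)\iff(A,\theta)\in G.\tag{1}$$

So the two constructions are mutually inverse, and both are monotone. Joins are unions, which application preserves in $G$.

**(2)** We show by induction that every formula denotes a monotone function of its free variables that is bounded jointly in the non-integer ones. Call a tuple of small sets $\tilde A\subseteq\tilde X$ a *support* of $\theta\in g(\tilde X)$ if $\theta\in g({\downarrow}\tilde A)$.

Variables, predicates and Boolean connectives are immediate. For an abstraction, the induction hypothesis allows us to apply $\Lambda$, and a support of $\theta\in g(\tilde X,{\downarrow}A)$ gives a support of $(A,\theta)$. For an application, membership of $\theta$ is witnessed by one point $(A,\theta)$ of the function and the points $A$ of the argument. The union of their supports is small.

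Now let $g(\tilde X,Y)$ be bounded. For $\mu$, let $U$ be the union of the sets $\mu Y.g({\downarrow}\tilde A,Y)$ over all small $\tilde A\subseteq\tilde X$. Suppose $\theta\in g(\tilde X,U)$, with support $(\tilde A,C)$. Since $C$ is small, we can enlarge $\tilde A$ so that $C\subseteq\mu Y.g({\downarrow}\tilde A,Y)$. Then $\theta\in U$. Hence $\mu Y.g(\tilde X,Y)\subseteq U$, as required.

For $\nu$, let $\theta\in Z=\nu Y.g(\tilde X,Y)$. Choose a support for every element of $Z=g(\tilde X,Z)$. Starting from $\{\theta\}$, close under these supports in $\omega$ steps. This gives small $\tilde A\subseteq\tilde X$ and $C\subseteq Z$ with $\theta\in C\subseteq g({\downarrow}\tilde A,{\downarrow}C)$. By coinduction, $\theta\in\nu Y.g({\downarrow}\tilde A,Y)$.

**(3)** If $\sigma$ is simple, then $|W_\sigma|\le\beth_j$ for some finite $j$. So every subset of $W_\sigma$ is small, and every monotone function on $\mathcal D_\sigma$ is bounded. Now use part (1) and induction on simple types.

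**(4)** Apply equation (1) once for each argument, using the definition of application for integer arguments. ∎

### A.2 Justifications for Nested Fixpoints

The next lemma is a form of the known characterizations of nested fixpoints by progress measures and games [2, 7, 11]. We include a short proof.

Let $B:L^{d+1}\to L$ be monotone. A *justification* for $B$ is a directed graph whose edges carry priorities and whose vertices $v$ carry labels $p_v\in L$, subject to two conditions:

- every infinite path satisfies the parity condition;
- $p_v\sqsubseteq B(Z_0(v),\dots,Z_d(v))$ for every $v$, where $Z_m(v)=\bigsqcup\{p_{v'}\mid v\xrightarrow{m}v'\}$.

**Lemma 1.** (i) In every justification, $p_v\sqsubseteq N(B)$ for all $v$. (ii) In some justification, $\bigsqcup_vp_v=N(B)$.

*Proof.* We use induction on the number of arguments of $B$. With no arguments, $B$ is a constant and both claims are trivial. Otherwise put $K(x)=N(B(-,\dots,-,x))$, so that $N(B)=\mathrm{fix}_d\,x.K(x)$. If $Z_d(v)\sqsubseteq x$ for all $v$, deleting the $d$-edges of a justification for $B$ gives one for $B(-,\dots,-,x)$.

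*Case $d$ even.* For (i), take $x=\bigsqcup_vp_v$. The induction hypothesis gives $x\sqsubseteq K(x)$, so $x\sqsubseteq N(B)$. For (ii), take a justification for $B(-,\dots,-,N(B))$ whose labels have join $K(N(B))=N(B)$. Add a $d$-edge from every vertex to every vertex.

*Case $d$ odd.* Write $v\succ v'$ if some path from $v$ to $v'$ consists of edges below $d$ followed by one $d$-edge. This relation is well-founded by the parity condition. We prove (i) by induction along it. Consider the vertices $u$ reachable from $v$ by edges below $d$. They satisfy $Z_d(u)\sqsubseteq N(B)$, so they form a justification for $B(-,\dots,-,N(B))$. Hence $p_v\sqsubseteq K(N(B))=N(B)$.

For (ii), consider the approximants $x_\xi=K(\bigsqcup_{\zeta<\xi}x_\zeta)$, up to an ordinal at which they reach $N(B)$. For each $\xi$, take a justification $J_\xi$ for $B(-,\dots,-,\bigsqcup_{\zeta<\xi}x_\zeta)$ whose labels have join $x_\xi$. In their disjoint union, add a $d$-edge from every vertex of $J_\xi$ to every vertex of $J_\zeta$ for $\zeta<\xi$. An infinite path uses finitely many $d$-edges, so it eventually stays in one $J_\xi$ and satisfies the parity condition. ∎

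## B Proofs for Section 5

### B.1 Proof of Theorem 2

Let $L=\prod_f\mathcal D_{\kappa_f^\dagger}$, where $\kappa_f$ is the type of $f$. Let $B:L^{d+1}\to L$ be given by the right-hand sides of the equations for the $f_0$. Then $\Phi_G$ is valid if and only if $N(B)_{\mathbf{main}}$ is true.

Write $[\![t]\!]^m_\rho$ for the value of $t^e$ under a valuation $\rho$ when $e$ has value $m$. For a priority $m$ we have

$$[\![x]\!]^m_\rho=\rho(x)(m),\qquad[\![f]\!]^m_\rho=\rho(f_m),\qquad[\![t\,u]\!]^m_\rho=[\![t]\!]^m_\rho\bigl(z\mapsto[\![u]\!]^{\max(m,z)}_\rho\bigr).$$

If a node $n'$ extends $n$, let $\mathrm{pr}(n,n')$ be the largest priority between them, or 0 if $n=n'$. We use two facts.

**(F1)** If $\alpha(x)=\langle u,\alpha',n\rangle$, then $\mathrm{pr}(n,\alpha)=0$. Indeed, the stack is nonempty from this push until $\alpha$, and nonzero priorities require an empty stack.

**(F2)** Let $\alpha_0,\alpha_1,\dots$ be an infinite call sequence in a run. The run satisfies the parity condition if and only if the sequence $(\mathrm{pr}(\alpha_i,\alpha_{i+1}))_i$ does. Indeed, the $\alpha_i$ cut a suffix of the run into finite nonempty segments.

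In each direction we assign a value $\hat c$ to every closure $c$, and elements $Z_0(\alpha),\dots,Z_d(\alpha)\in L$ to every call $\alpha$. An integer is its own value, and $\hat s$ is the sequence of values of a stack $s$. The valuation $\rho_\alpha$ maps each parameter $x$ to the value of $\alpha(x)$, and each $f_m$ to $Z_m(\alpha)_f$. For the non-root nodes $n$ under consideration, with state $(t,\alpha,s)$, we establish that

$$[\![t]\!]^{\mathrm{pr}(\alpha,n)}_{\rho_\alpha}\ \hat s\ \text{ is true}.\tag{2}$$

#### Soundness

Assume that $\Phi_G$ is valid, and take a justification from Lemma 1(ii). During a play, Proponent assigns a vertex $v(\alpha)$ to each call and puts $Z_m(\alpha)=Z_m(v(\alpha))$. A closure $c=\langle u,\alpha,n\rangle$ gets the value

$$\hat c=\bigl(z\mapsto[\![u]\!]^{\max(\mathrm{pr}(\alpha,n),z)}_{\rho_\alpha}\bigr).$$

The root is assigned a vertex $v$ with $(p_v)_{\mathbf{main}}$ true. Since $p_v\sqsubseteq B(Z_0(v),\dots,Z_d(v))$, condition (2) holds at the next node. Suppose that (2) holds at $n$, and let $m=\mathrm{pr}(\alpha,n)$.

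- If $t$ is an application, (2) holds at the successor by the choice of $\hat c$.
- If $t=x$ and $\alpha(x)=c=\langle u,\alpha',n'\rangle$, then $m=\mathrm{pr}(n',n)$ by (F1). Hence $[\![x]\!]^m_{\rho_\alpha}=\hat c(m)=[\![u]\!]^{\mathrm{pr}(\alpha',n)}_{\rho_{\alpha'}}$, and (2) holds at the successor.
- If $t=f$, then $Z_m(v(\alpha))_f\,\hat s$ is true. Joins are pointwise, so there is an edge $v(\alpha)\xrightarrow{m}v'$ with $(p_{v'})_f\,\hat s$ true. Put $v(n)=v'$. Then $B(Z_0(v'),\dots,Z_d(v'))_f\,\hat s$ is true, which is (2) at the successor.
- If $t$ is a disjunction, Proponent chooses a true disjunct. For a conjunction, a conditional or $\langle m'\rangle t'$, every successor satisfies (2).

Thus the play never reaches $\mathbf{false}$. An infinite call sequence $\alpha_0,\alpha_1,\dots$ gives an infinite path $v(\alpha_0),v(\alpha_1),\dots$ with priorities $\mathrm{pr}(\alpha_i,\alpha_{i+1})$. By (F2), a play containing such a sequence satisfies the parity condition. So Proponent wins the call-sequence game.

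#### Completeness

Fix a winning strategy in the call-sequence game, and consider only the nodes consistent with it. They form a countable tree. By corecursion, define a point $\theta_n$ for each node $n$ with stack $c_1\cdots c_k$:

$$\theta_n=(A(c_1),\dots,A(c_k)).$$

Here $A(z)=z$ for an integer $z$, and for a closure $c=\langle u,\alpha,n_0\rangle$,

$$A(c)=\{(\mathrm{pr}(n_0,n'),\theta_{n'})\mid n'\text{ is an entry of }c\}.$$

Put $\hat c={\downarrow}A(c)$. Nodes with the same stack have the same point. By Proposition 1(4), condition (2) is equivalent to $\theta_n\in[\![t]\!]^{\mathrm{pr}(\alpha,n)}_{\rho_\alpha}$.

Form a graph whose vertices are the calls, with an edge of priority $\mathrm{pr}(\alpha,\beta)$ from $\alpha$ to each child $\beta$. A call $\alpha$ of $f$ gets the label $p_\alpha$ that is ${\downarrow}\{\theta_\alpha\}$ at $f$ and empty elsewhere. This determines the $Z_m(\alpha)$ as in Appendix A.2.

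We prove (2) for all nodes with environment $\alpha$, by induction on $t$. Let $m=\mathrm{pr}(\alpha,n)$.

- If $t=x$, the successor is an entry of $c=\alpha(x)$ with the same stack. By (F1), $(m,\theta_n)\in A(c)$. So $\theta_n\in\hat c(m)=[\![x]\!]^m_{\rho_\alpha}$.
- If $t=f$, then $n$ is a child of $\alpha$, so $\theta_n\in Z_m(\alpha)_f$.
- If $t=t'\,u$, let $c$ be the pushed closure. The induction hypothesis at the successor says that $[\![t']\!]^m_{\rho_\alpha}\,\hat c\,\hat s$ is true. Every entry $n'$ of $c$ has term $u$ and environment $\alpha$. So the induction hypothesis also gives $\theta_{n'}\in[\![u]\!]^{\max(m,\mathrm{pr}(n,n'))}_{\rho_\alpha}$. Hence $\hat c\sqsubseteq(z\mapsto[\![u]\!]^{\max(m,z)}_{\rho_\alpha})$, and (2) follows by monotonicity.
- The case $\mathbf{true}$ is trivial, and $\mathbf{false}$ does not occur. The remaining cases follow from the induction hypothesis at the successors. The tree contains both successors of a conjunction and one successor of a disjunction.

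Let $\alpha$ be a call of $f$ with stack $s$. Condition (2) at its successor says that $B(Z_0(\alpha),\dots,Z_d(\alpha))_f\,\hat s$ is true. By Proposition 1(4), $p_\alpha\sqsubseteq B(Z_0(\alpha),\dots,Z_d(\alpha))$.

An infinite path of the graph is an infinite call sequence in a run consistent with the strategy. That run satisfies the parity condition, and by (F2) so does the path. The graph is therefore a justification. The label of the root is true at $\mathbf{main}$, so $\Phi_G$ is valid by Lemma 1(i). ∎

### B.2 Proof of Theorem 3

**Lemma 2.** The games of $G$ and $G^g$ have the same winner.

*Proof.* We use the reduction semantics. In every reachable term of $G^g$, each $\eta_\kappa$ is applied to at least one argument. Define the *erasure* of such a term by replacing every $\eta_\kappa\,u$ by $u$. Erasure commutes with substitution and maps $t_f^g$ to $t_f$.

If the head of a term is not a guard, the term and its erasure have matching moves, with the same owner and priorities. Otherwise the only move is $\eta_\kappa\,u\,v_1\cdots v_k\to u\,[v_1]\cdots[v_k]$. This move has priority 0 and preserves the erasure. It also decreases the measure $h$ given by $h(\eta_\kappa\,u\,\tilde v)=1+h(u)$, with $h=0$ for other heads. So only finitely many such moves occur in a row. Plays and strategies therefore correspond, with the same outcomes. ∎

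For the second claim, suppose for contradiction that some infinite run of $G^g$ has no infinite call sequence. All nodes and closures below belong to this run.

Write $c\Rightarrow c'$ if the closure $c'$ is on the stack at some entry of $c$. In that case the argument graph has an edge from the type of $c$ to the type of $c'$. The types of the guards are fresh names and lie on no cycle.

**Lemma 3.** There is no infinite chain $c_0\Rightarrow c_1\Rightarrow\cdots$ of closures of negative types.

*Proof.* By the definition of $G^g$, a closure of negative type is of one of two kinds. Either it is *wrapped*, meaning that its term is $\eta\,u$, or it is *inner*, meaning that it is pushed as the first argument of a guard. An inner closure is removed from the stack by the very next step, so it is never on the stack at an entry. Hence $c_i$ is wrapped for all $i\ge1$.

Fix $i\ge1$, and let $\alpha$ be the environment of $c_i$. Consider the entry of $c_i$ at which $c_{i+1}$ is on the stack. It is followed by a call $\beta$ of a guard. This call is a child of $\alpha$, and it binds $c_{i+1}$ to some parameter $y_j$. No other call binds $c_{i+1}$.

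Since $y_j$ has negative type, its only occurrence in the body of the guard is in $\eta\,y_j$. So every entry of $c_{i+1}$ immediately follows an entry, with the same stack, of an inner closure with term $y_j$ and environment $\beta$. That inner closure is bound to the parameter $x$ of a guard call $\beta'$, which is a child of $\beta$.

The parameter $x$ occurs only at the head of the body of the guard. So all closures on the stack at these entries have environment $\beta'$. In particular, the environment of $c_{i+2}$ is a grandchild of the environment of $c_i$. The environments of $c_1,c_3,c_5,\dots$ thus lie on an infinite call sequence, contrary to our assumption. ∎

Given a set $R$ of closures, call a node *$R$-blocked* if its stack contains a closure outside $R$.

**Lemma 4.** There is a set $R$ such that $c\in R$ if and only if every entry of $c$ is $R$-blocked.

*Proof.* The right-hand condition is antitone in $R$, and depends only on the closures $c'$ with $c\Rightarrow c'$. We treat the strongly connected components of the argument graph one at a time, each after the other components reachable from it. Let $C$ be the current component. We must define $R$ on the closures with types in $C$.

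If $C$ has a closed walk of odd length, all its types are negative. By Lemma 3, the required equivalence is then a definition by well-founded recursion.

Otherwise, colour each type in $C$ by the parity of the length of a walk to it from a fixed type in $C$. This is well defined, and every edge inside $C$ changes the colour. Let $R_0$ and $R_1$ be the parts of $R$ for the two colours. The requirement has the form $R_0=\Psi_0(R_1)$ and $R_1=\Psi_1(R_0)$, with $\Psi_0$ and $\Psi_1$ antitone. The map $\Psi_0\circ\Psi_1$ is monotone, so it has a fixpoint $R_0$. Put $R_1=\Psi_1(R_0)$. ∎

Fix such an $R$, and say simply *blocked*. We claim that every call is blocked. Since there is no infinite call sequence, we may assume by induction that all children of a call $\alpha$ are blocked. Suppose that $\alpha$ itself is not, so that every closure bound by $\alpha$ lies in $R$. We show by induction on $t$ that every node with state $(t,\alpha,s)$ is blocked. Every node has a successor, because the run is infinite.

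- If $t=x$, the successor has the same stack and is an entry of $\alpha(x)\in R$.
- If $t=f$, the node is a child of $\alpha$.
- If $t=t'\,e$, the successor is blocked by the induction hypothesis, and its stack has the same closures.
- If $t=t'\,u$, every entry of the pushed closure has term $u$ and environment $\alpha$, and so is blocked. Hence the pushed closure lies in $R$. The successor is blocked as well, so $s$ contains a closure outside $R$.
- Otherwise the successor has state $(t',\alpha,\epsilon)$ for a proper subterm $t'$. It would be blocked with an empty stack, so this case does not occur.

In particular, the successor of $\alpha$ is blocked, although its stack is empty. This contradiction proves the claim. But the root is a call with an empty stack, so it is not blocked. Hence the assumed run does not exist, which completes the proof of Theorem 3. ∎

### B.3 Proof of Theorem 4

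If $\Sigma$ has no negative type, neither does $P\times\mathcal B$. Guarding then changes nothing, and $\Phi_{P\times\mathcal B}$ is the formula of Theorem 1.

Conversely, let $\kappa_0,\kappa_1,\dots,\kappa_l=\kappa_0$ be a closed walk with $l$ odd, and read indices modulo $l$. For each $i$, fix an argument position of $\kappa_i$ that has type $\kappa_{i+1}$. For $t:\kappa_i$ and $u:\kappa_{i+1}$, let $t@u$ be $t$ applied to $u$ in that position and to dummy arguments elsewhere. A dummy is $0$ or a function with body $(\,)$.

Define functions $e_i:\kappa_{i+2}\to\kappa_i$, which ignore their dummy parameters, so that $(e_i\,u)@v$ reduces to $v@u$. Then

$$(e_i\,u)@(e_{i+1}\,v)\ \to\ (e_{i+1}\,v)@u\ \to\ u@v .$$

For $u:\kappa_{l-1}$ and $v:\kappa_0$, abbreviate

$$E\,u=e_0(e_2(\cdots(e_{l-3}\,u)\cdots)):\kappa_0,\qquad E'\,v=e_1(e_3(\cdots(e_{l-2}\,v)\cdots)):\kappa_1 .$$

For $l=1$, these are just $u$ and $v$. Repeating the displayed reduction gives $(E\,u)@(E'\,v)\to^*u@v$. Now define $w:\kappa_{l-1}$ and $\mathbf{main}$ by

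$$w@z=\mathbf{event}\ \mathtt a;\ z@(E'\,z),\qquad\mathbf{main}=w@(E\,w).$$

The term $w@(E\,w)$ raises $\mathtt a$ and reduces to itself. So this program $P$, which is over $\Sigma$, has the trace $\mathtt a^\omega$.

Let $\mathcal A$ accept every infinite word. Then $\mathcal B_{\mathcal A}$ does not accept $P$. On the other hand, no function of $P\times\mathcal B_{\mathcal A}$ depends recursively on itself, so all its call sequences are finite. The term $\mathbf{false}$ does not occur in it either. Proponent therefore wins the call-sequence game, and $\Phi_{P\times\mathcal B_{\mathcal A}}$ is valid by Theorem 2. ∎
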